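# When Squares Are Optimal: Sharp Error Bounds for Piecewise-Linear Approximations of Bilinear Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a mixed-integer linear programming (MILP) model of the product $xy$ is governed by the number of pieces used to approximate it. Ploussard, Usis, Iwakin and Pavičević constructed a continuous piecewise linear (CPWL) function $g_n$ with $2n(n+1)$ convex pieces, maximum error $1/(16n^2)$ and average error $1/(48n^2)$ on the unit square. They conjectured that this trade-off is the best possible. We settle the conjecture. First, no function with $2n^2$ convex pieces has a better error distribution than $g_n$ at any threshold. This gives the sharp asymptotic constant in every $L^p$ norm. Second, a CPWL function with maximum error $\varepsilon$ requires $1/(8\varepsilon)+\Theta(\varepsilon^{-1/2})$ convex pieces. Third, $g_n$ is never exactly optimal: both errors can be lowered at once without adding a piece. Fourth, nonconvex pieces improve both constants, and the optimal error with $N$ distinct affine functions has order $1/(N\log N)$. Finally, we give a MILP formulation with $2n(n+1)$ binary variables and maximum error below $1/(22n^2)$.

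## 1 Introduction

A common way to pass the equation $z=xy$ to a MILP solver is to replace its graph by a union of polytopes. Standard formulations spend one binary variable on each polytope [11]. It is therefore natural to ask how many pieces a given accuracy requires.

Most known results concern triangles and a uniform tolerance $\varepsilon$. Pottmann et al. [8] studied linear pieces of maximal size for quadratic functions, and showed that an optimal interpolating triangulation of $xy$ has $1/(2\sqrt5\,\varepsilon)$ triangles per unit area. Atariah et al. [1] reached $\sqrt3/(8\varepsilon)$ by moving the vertices off the surface. Burlacu et al. [3] proved that $3\sqrt3/(32\varepsilon)$ is optimal for triangles when continuity is dropped. Bärmann et al. [2] treated interpolating triangulations of rectangles. For general convex pieces, Duguet et al. [4] computed lower bounds on individual instances.

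Ploussard et al. [7] obtained a smaller count by using square pieces. Their function $g_n$ has $N=2n(n+1)$ pieces, and its maximum and average errors are asymptotic to $1/(8N)$ and $1/(24N)$ [7, Theorem 1]. They conjecture that no CPWL function is more efficient [7, Section 6]. We prove that this is true asymptotically for convex pieces, and that it fails both for each fixed $n$ and for nonconvex pieces. Our contributions are the following.

- First, we bound the whole error distribution of any function with $N$ convex pieces. The bound gives the sharp constant in every $L^p$ norm (Theorem 1).
- Second, we show that the linear term in $2n^2+2n$ is necessary up to a constant factor (Theorem 2).
- Third, we strictly improve both errors of $g_n$ for every $n$, with the same number of convex pieces (Theorem 3).
- Fourth, we improve both constants using connected pieces, and we find the optimal order when distinct affine functions are counted (Theorems 4 and 5).
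- Finally, we lower the maximum error of the "Square" MILP formulation of [7] by more than 28%, with the same number of binary variables (Theorem 6).

The case $p=\infty$ of Theorem 1 reduces to an elementary area bound for one piece. This is a question of the kind considered in [8], and we claim no priority for that case.

Section 2 treats convex pieces and Section 3 nonconvex pieces. Section 4 presents the MILP formulation, and Section 5 lists the questions left open. Table 1 summarizes the bounds.

**Table 1.** Smallest error achievable with $N$ pieces, for large $N$

| What counts as one piece | Maximum error | Average error |
|---|---|---|
| Convex polygon | $\sim 1/(8N)$ | $\sim 1/(24N)$ |
| Connected polygon | $\le 1/(9.23N)$ | $\le 1/(25.3N)$ |
| Affine function | $\Theta(1/(N\log N))$ | $\Theta(1/(N\log N))$ |
| Convex polytope in $\mathbb R^3$ | between $1/(16N)$ and $1/(11.19N)$ | not considered |

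## 2 CPWL approximation with convex pieces

### 2.1 Expression of the error

Let $\Omega=[0,1]^2$ and $f(x,y)=xy$. We write $|K|$ for the area of $K$. A function $g$ has *$N$ convex pieces* if $\Omega$ is a union of $N$ convex polygons with disjoint interiors, and $g$ is affine on each interior. Continuity is assumed only when $g$ is called CPWL. The maximum and average errors are $\|f-g\|_\infty$ and $\|f-g\|_1$.

Every affine function $\ell$ corresponds to a unique *center* $(x_0,y_0)$ and *offset* $c$ through
$$f(x,y)-\ell(x,y)=(x-x_0)(y-y_0)-c. \tag{1}$$
Rescaling an axis-parallel rectangle of area $A$ to $\Omega$ divides all errors by $A$.

Suppose that $z$ is affine along a segment with increments $\Delta x,\Delta y$, and that $z-xy$ equals $e$ and $e'$ at its ends. At parameter $t\in[0,1]$,
$$z-xy=(1-t)e+te'+t(1-t)\Delta x\,\Delta y. \tag{2}$$
If $|z-xy|\le\varepsilon$ on the segment, then taking $t=1/2$ gives
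$$|\Delta x\,\Delta y|\le 8\varepsilon. \tag{3}$$

The pieces of $g_n$ have offset $0$ and centers $(i,j)/(2n)$, where $0\le i,j\le 2n$ and $i+j$ is odd. Their domains are the sets $\{|x-x_0|+|y-y_0|\le 1/(2n)\}\cap\Omega$.

### 2.2 Approximation error

For $A\ge0$ and $w>0$, let
$$\phi(A,w)=\int_0^1\min\{2A(1-s),\,w/s\}\,ds .$$
This is the area of the part $\{xy\le w\}$ of any right triangle of area $A$ with legs on the positive axes. The formula shows that:

- $\phi$ is positively homogeneous and superadditive in $(A,w)$;
- both $\phi(A,w)$ and $A-\phi(A,w)$ are nondecreasing in $A$;
- $\phi(A,w)=A$ if and only if $A\le 2w$.

**Lemma 1.** *Let $h\ge0$ be concave on a bounded open interval $J\subset(0,\infty)$, with $A=\int_Jh>0$. Then*
$$I:=\int_J\min\{h(x),w/x\}\,dx\le\phi(A,w).$$
*If $h\le w/x$ on $J$, then $h$ lies below a tangent of $w/x$.*

*Proof.* Suppose first that $h\le w/x$. The region under $h$ and the set $\{x>0,\ y>w/x\}$ are convex and disjoint, so a line separates them. As $A>0$, the line has negative slope, and we can move it up until it is tangent to the hyperbola. Every tangent cuts a triangle of area $2w$ from the quadrant. Thus $A\le2w$ and $I=A=\phi(A,w)$.

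Otherwise $U=\{x\in J:h(x)>w/x\}$ is a nonempty interval $(x_1,x_2)$, because $h-w/x$ is concave. Since $h$ is bounded, $x_1>0$. Let $\lambda$ be the affine function that agrees with $w/x$ at $x_1$ and $x_2$. Let $B$ be the area of the triangle that its graph cuts from the quadrant.

The limit of $h$ at $x_i$ is at least $\lambda(x_i)$, with equality if $x_i\in J$. By concavity, $h\ge\lambda$ on $U$ and $h\le\lambda$ on $J\setminus U$. Moreover, for $x>0$ we have $\lambda(x)>w/x$ exactly on $U$. It follows that
$$I\le\phi(B,w),\qquad A-I=\int_U\Big(h-\frac wx\Big)\ge\int_U\Big(\lambda-\frac wx\Big)=B-\phi(B,w).$$
If $B\le A$, the first inequality gives $I\le\phi(A,w)$. If $B>A$, the second gives $A-I\ge A-\phi(A,w)$. ∎

**Lemma 2.** *Let $K$ be compact and convex, $\ell$ affine and $t>0$. Then*
$$|K\cap\{|f-\ell|\le t\}|\le\phi(|K|,4t).$$
*In particular, if $|f-\ell|\le t$ on all of $K$, then $|K|\le8t$.*

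*Proof.* Translate the center of $\ell$ to the origin. The length $h(x)$ of the vertical section of $K$ is concave on its support. By (1), the part of this section where $|f-\ell|\le t$ has length at most $\min\{h(x),2t/|x|\}$. Let $A_+$ and $A_-$ be the areas of $K$ on the two sides of $x=0$. Lemma 1 gives the bound $\phi(A_+,2t)+\phi(A_-,2t)\le\phi(|K|,4t)$. ∎

**Theorem 1.** *If $g$ has $N$ convex pieces, then for every $t>0$,*
$$|\{P\in\Omega:|f(P)-g(P)|\le t\}|\le\phi(1,4Nt). \tag{4}$$
*Consequently, $\|f-g\|_p\ge C_p/N$ for $0<p\le\infty$, where*
$$C_p=\frac12\left(\frac{2\,\Gamma(p+1)^2}{\Gamma(2p+3)}\right)^{1/p},\qquad C_1=\frac1{24},\qquad C_\infty=\frac18 .$$
*The function $g_n$ attains all these bounds with $2n^2$ in place of $N$. Hence the smallest $L^p$ error with $N$ convex pieces, with or without continuity, is $(1+O(N^{-1/2}))\,C_p/N$.*

*Proof.* Summing Lemma 2 over the pieces and using superadditivity gives (4).

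Let $(\xi,\eta)$ be uniformly distributed on the triangle $\{\xi,\eta\ge0,\ \xi+\eta\le1\}$. Then
$$\phi(1,4Nt)=2\phi(1/2,2Nt)=\Pr\big[\xi\eta/(2N)\le t\big].$$
Integrating the tails against $pt^{p-1}\,dt$ yields
$$\|f-g\|_p^p\ge\frac{\mathbb E(\xi\eta)^p}{(2N)^p}=\frac1{(2N)^p}\cdot\frac{2\,\Gamma(p+1)^2}{\Gamma(2p+3)}.$$
The case $p=\infty$ follows from $\max\xi\eta=1/4$.

Cut each piece of $g_n$ along the horizontal and vertical lines through its center. This produces $8n^2$ right triangles of equal area, each with its right angle at the center. So for $g_n$ the left side of (4) equals $8n^2\phi(1/(8n^2),t)=\phi(1,8n^2t)$. For the last claim, take the largest $n$ with $2n(n+1)\le N$. ∎

### 2.3 Second-order term

Let $R_\rho=\{|X|+|Y|\le\rho\}$. We first show that a piece of almost maximal area is almost a rescaled square.

**Lemma 3.** *For every $\tau\in(0,1)$ there is $\delta>0$ with the following property. Let $K$ be compact and convex, with $|f-\ell|\le\varepsilon$ on $K$ and $|K|\ge8\varepsilon(1-\delta)$. Then $|c|\le\tau\varepsilon$, and for some $\theta>0$ we have $R_{2-\tau}\subset K\subset R_{2+\tau}$ in the frame*
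$$X=\frac{x-x_0}{\theta\sqrt\varepsilon},\qquad Y=\frac{\theta(y-y_0)}{\sqrt\varepsilon}.$$

*Proof.* We may assume that $\varepsilon=1$ and that the center is the origin.

Suppose first that $|K|=8$. By Lemma 1, on each side of $x=0$ the section length $h$ lies under a tangent of $2/|x|$, whose triangle has area 4. So $h$ fills both triangles. Since $h$ is continuous at $0$, we can choose $\theta$ so that $h(X)=4-2|X|$ on $[-2,2]$.

The upper boundary $Y_+$ of $K$ is concave, the lower boundary is convex, and their difference is $h$. Both are therefore affine on each side of $0$. The section at $X=1$ has length 2, so it equals $[c-1,c+1]$. Hence $XY_+(X)$ attains its maximum $1+c$ at $X=1$, which forces $Y_+=(1+c)(2-X)$ on $[0,2]$. Likewise $Y_+=(1-c)(2+X)$ on $[-2,0]$. Continuity at $0$ gives $c=0$ and $K=R_2$.

If the lemma fails, there are counterexamples $(K_i,c_i)$ with $|K_i|\to8$. Choose the frames so that $K_i$ has equal width and height $W_i$. By (3), a leftmost and a rightmost point differ in height by at most $8/W_i$. Any other point is at horizontal distance at least $W_i/2$ from one of these two, hence within $16/W_i$ of it in height. Thus $W_i\le40/W_i$.

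The sets $K_i$ have bounded diameter and area bounded below, so they contain discs of a fixed radius. Comparing $XY$ at the ends of the horizontal and vertical diameters shows that the centers of these discs are bounded. So the $K_i$ and $c_i$ are uniformly bounded. By Blaschke's selection theorem, a subsequence converges to a pair $(K,c)$ with $K$ convex, $|K|=8$ and $|XY-c|\le1$ on $K$. By the first case, $c=0$ and $K=R_2$ in a suitable frame. The conclusion of the lemma then holds far along the subsequence, a contradiction. ∎

**Theorem 2.** *Let $N(\varepsilon)$ be the least number of convex pieces of a CPWL function with maximum error at most $\varepsilon$. There is an absolute constant $\kappa>0$ such that, for $0<\varepsilon\le1$,*
$$\frac1{8\varepsilon}+\frac{\kappa}{\sqrt\varepsilon}\le N(\varepsilon)\le\frac1{8\varepsilon}+\frac{3}{2\sqrt\varepsilon}+4 .$$

*Proof.* The upper bound is given by $g_n$ with $n=\lceil1/(4\sqrt\varepsilon)\rceil$.

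For the lower bound, let $g$ be such a function with $N$ pieces. Fix a sufficiently small absolute constant $\tau$, and take $\delta$ from Lemma 3. The implied constants below do not depend on $\tau$. Call a piece *good* if its area is at least $8\varepsilon(1-\delta)$, and *bad* otherwise. If there are $b$ bad pieces, Lemma 2 gives
$$N\ge\frac1{8\varepsilon}+\delta b. \tag{5}$$
We bound $b$ by arranging the good pieces in diagonal chains.

Give each good piece $K$ a frame from Lemma 3. Its *gate* is the part of its upper boundary over $|X-1|\le\tau$. That boundary is concave and lies within $\tau$ of $2-X$ on $[1/2,3/2]$. Its slopes on $[3/4,5/4]$ are therefore $-1+O(\tau)$. The same holds for the lower boundary on $[-5/4,-3/4]$. In particular, no segment of the gate lies on $\partial\Omega$, so the gate is covered by the lower boundaries of other pieces.

Call a good piece $K'$ a *successor* of $K$ if it shares a segment of positive length with the gate of $K$. At a point $P$ of this segment, $f-g\ge(1-O(\tau))\varepsilon$. Since $g$ is continuous, the coordinates of $P$ in the frame of $K'$ satisfy
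$$X'Y'\ge1-O(\tau),\qquad |X'|+|Y'|\le2+\tau .$$
Hence $(X',Y')=\pm(1,1)+O(\sqrt\tau)$. The sign is negative because $P$ lies on the lower boundary of $K'$. The shared segment thus has slope $-1+O(\tau)$ in both frames, which gives $\theta'/\theta=1+O(\tau)$. For small $\tau$ this has two consequences.

- The point with coordinates $(-2,-2)$ in the frame of $K'$ is interior to $K$. So $K'$ is a successor of at most one piece.
- The center of $K'$ has coordinates $(2,2)+O(\sqrt\tau)$ in the frame of $K$. So $x_0+y_0$ increases by at least $(\theta+1/\theta)\sqrt\varepsilon\ge2\sqrt\varepsilon$ from $K$ to $K'$.

Choose one successor for each good piece that has any. The good pieces then split into disjoint chains. Their centers lie in $\Omega$, so each chain has at most $1+\varepsilon^{-1/2}$ members. The gate of its last member is covered by bad pieces.

Give a segment the weight $\sqrt{|\Delta x\,\Delta y|/\varepsilon}$, which is additive under subdivision. Each gate has weight at least $\tau$, and distinct gates share no segment. The descending part of the lower boundary of any piece has weight at most $\sqrt8$, by the Cauchy–Schwarz inequality and (3). So there are at most $\sqrt8\,b/\tau$ chains, and
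$$\frac1{8\varepsilon}\le N\le b+\frac{\sqrt8\,b}{\tau}\big(1+\varepsilon^{-1/2}\big)\le\frac{7b}{\tau\sqrt\varepsilon}.$$
Together with (5), this proves the claim with $\kappa=\delta\tau/56$. ∎

### 2.4 Improvement for each fixed $n$

We now perturb $g_n$, letting the vertices leave the surface as in [1]. Rescale $\Omega$ to $[0,2n]^2$. The vertices of $g_n$ become the integer points with even coordinate sum, and its maximum error becomes $1/4$.

Move each vertex $v$ by $(\xi_v,\eta_v)$, with $\xi_v=0$ on the vertical sides of the square and $\eta_v=0$ on the horizontal sides. Lift it to height $f+e_v$ at its new position. For an interior edge $vw$ with $w-v=(a,b)\in\{\pm1\}^2$, and for a quadrilateral $F$ with east, north, west and south vertices $E,N,W,S$, define the linear forms
$$L_{vw}=a(\xi_w-\xi_v)+b(\eta_w-\eta_v)+2ab(e_v+e_w),$$
$$L_F=\eta_E-\eta_W-\xi_N+\xi_S+e_E+e_W-e_N-e_S .$$

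**Lemma 4.** *If $\sum\lambda_{vw}L_{vw}+\sum\nu_FL_F=0$ with all $\lambda_{vw}\ge0$, then all the multipliers are zero.*

*Proof.* At a vertex $v$, let $\lambda_1,\dots,\lambda_4$ be the multipliers of the edges going northeast, northwest, southwest and southeast. Let $\nu_E,\nu_N,\nu_W,\nu_S$ be those of the pieces to the east, north, west and south. Triangles, missing pieces and missing edges have multiplier zero. The coefficients of $\xi_v$, $\eta_v$ and $e_v$ give
$$-\lambda_1+\lambda_2+\lambda_3-\lambda_4+\nu_N-\nu_S=0, \tag{6}$$
$$-\lambda_1-\lambda_2+\lambda_3+\lambda_4+\nu_W-\nu_E=0, \tag{7}$$
$$2(\lambda_1-\lambda_2+\lambda_3-\lambda_4)+\nu_E+\nu_W-\nu_N-\nu_S=0. \tag{8}$$
Equation (6) holds off the vertical sides, (7) off the horizontal sides, and (8) everywhere.

At a bottom vertex $(2k,0)$ with $0<k<n$, equations (6) and (8) give $\nu_N=0$ and $\lambda_1=\lambda_2=:\mu_k$. At the two bottom corners, (8) shows that the single edge multipliers $\mu_0$ and $\mu_n$ vanish.

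At $(2k+1,1)$ we therefore have $\nu_E=\nu_W=\nu_S=0$. Equation (7) gives $\lambda_1+\lambda_2=\mu_k+\mu_{k+1}$. The sum of (6) and (8) gives $\lambda_1-\lambda_2=3(\mu_{k+1}-\mu_k)$. Thus $2\mu_k-\mu_{k+1}=\lambda_2\ge0$. Since $\mu_0=0$, every $\mu_k$ is zero.

Now proceed upward through the rows $1,\dots,2n-1$. At each vertex of the current row, we already know that $\lambda_3=\lambda_4=\nu_E=\nu_W=\nu_S=0$. Equation (7) and nonnegativity give $\lambda_1=\lambda_2=0$, and (8) gives $\nu_N=0$. ∎

**Theorem 3.** *For every $n\ge1$, there is a CPWL function on $\Omega$ with $2n(n+1)$ convex pieces, maximum error less than $1/(16n^2)$, and average error less than $1/(48n^2)$.*

*Proof.* After a small perturbation, the pieces are still convex and still tile the square. A lifted quadrilateral $F$ is planar exactly when its two lifted diagonals have the same height over their crossing point. Subtract the original affine function of $F$ from the four heights. To first order they become $\eta_E+e_E$, $\xi_N+e_N$, $-\eta_W+e_W$ and $-\xi_S+e_S$. So the gap between the diagonals is a smooth function with differential $L_F/2$.

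Motzkin's transposition theorem states that the system $Ad<0$, $Bd=0$ is solvable unless $\lambda^TA+\nu^TB=0$ for some $\nu$ and some nonzero $\lambda\ge0$. By Lemma 4, there is a direction $d=(\xi,\eta,e)$ with all $L_{vw}(d)<0$ and all $L_F(d)=0$. Lemma 4 also shows that the $L_F$ are linearly independent. The implicit function theorem then gives a smooth curve of perturbations, with initial velocity $d$, that keeps every quadrilateral planar. Let $g^s$ be the resulting CPWL functions.

*Maximum error.* On each piece the error is affine along horizontal lines, so its extremes are attained on edges. By (2), it is $O(s)$ on the sides of the square. On an interior edge, (2) shows that $ab(g^s-f)$ has minimum $O(s)$ and maximum
$$\tfrac14+\tfrac s4L_{vw}(d)+O(s^2).$$
The maximum error is therefore below $1/4$ for small $s>0$.

*Average error.* We have $\|g^s-g^0\|_\infty=O(s)$, and the derivative $\dot g$ at $s=0$ is affine inside each original piece. Since $g^0\ne f$ almost everywhere, dominated convergence gives
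$$\frac d{ds}\Big|_{s=0}\int|g^s-f|=\int\operatorname{sign}(g^0-f)\,\dot g. \tag{9}$$
In coordinates $(X,Y)$ with origin at the center of a piece, this sign is $-\operatorname{sign}(XY)$. By symmetry, the quadrilaterals contribute nothing. A bottom triangle with left and right vertices $v,w$ contributes
$$-\partial_X\dot g\int|X|=-\frac{e_w-e_v}{2}\cdot\frac13 .$$
These terms telescope, and the other three sides behave symmetrically. So (9) equals $\Sigma/3$, where
$$\Sigma=e_{(0,0)}+e_{(2n,2n)}-e_{(2n,0)}-e_{(0,2n)}.$$
Setting all $\lambda_{vw}=1$ and $\nu_F=0$ in the left sides of (6)–(8) shows that $\sum L_{vw}(d)=2\Sigma$. Hence $\Sigma<0$, and the average error also decreases for small $s>0$. ∎

## 3 CPWL approximation with nonconvex pieces

### 3.1 Connected pieces

Nonconvex planar hexagons are a known tool for meshing negatively curved surfaces [12]. We place them on the lattice that Atariah et al. [1] use for triangles.

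**Theorem 4.** *CPWL functions with at most $N$ polygonal pieces, each with connected interior, can achieve maximum error $(\sqrt3/16+o(1))/N$. Such functions can also achieve average error $((6-\sqrt3)/108+o(1))/N$.*

*Proof.* Put $x=s+\sqrt3t$ and $y=s-\sqrt3t$, so that $xy=s^2-3t^2$. The hexagon $B=\{|t|\le1,\ |s|\le1+|t|\}$ tiles the plane edge to edge under the lattice generated by $(3,\pm1)$. Its area in the coordinates $(x,y)$ is $12\sqrt3$.

On each tile, use the affine function centered at its lattice point, with a common offset $c$. Since $s^2-3t^2=1$ at all six vertices of $B$, neighboring functions agree at the ends of their common edge. The resulting function is therefore continuous.

The range of $s^2-3t^2$ on $B$ is $[-3,3/2]$, so $c=-3/4$ gives maximum error $9/4$. The choice $c=0$ gives average error
$$\frac23\int_0^1\!\!\int_0^{1+t}|s^2-3t^2|\,ds\,dt=\frac23\int_0^1\Big(\frac{(1+t)^3}3-3t^2(1+t)+4\sqrt3t^3\Big)dt=\frac{2\sqrt3-1}3 .$$

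Restrict to a square of side $L$ in the coordinates $(x,y)$. Its boundary cuts $O(L)$ tiles. Each of them leaves at most two pieces, because $B$ is a union of two trapezoids. So there are $L^2/(12\sqrt3)+O(L)$ pieces, and rescaling to $\Omega$ gives both claims. ∎

### 3.2 Distinct affine functions

We now count each affine function once, however many regions use it. This count is natural for max–min representations, but it is not a count of binary variables.

Say that $\ell$ *serves* the point $P=(x,y)$ if $x\ge x_0$, $y\ge y_0$ and $|f(P)-\ell(P)|\le\varepsilon$. Let $S(\varepsilon)$ be the least number of affine functions that together serve $\Omega$. The next proof follows Rogers' method [9] of covering at random and then repairing the gaps.

**Lemma 5.** *For $0<\varepsilon<1$, we have $G(\varepsilon):=\varepsilon\ln(1/\varepsilon)\,S(\varepsilon)\le200$.*

*Proof.* For $r\ge\varepsilon$, an *$r$-bundle* consists of $\lceil r/(2\varepsilon)\rceil\le r/\varepsilon$ functions with a common center and offsets $\varepsilon,3\varepsilon,5\varepsilon,\dots$. It serves all points northeast of the center with $(x-x_0)(y-y_0)\le r$. A $1$-bundle at the origin gives $S(\varepsilon)\le1/\varepsilon$, which settles the case $\varepsilon>2^{-8}$.

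Let $\varepsilon\le2^{-8}$, $M=\lfloor\varepsilon^{-1/4}\rfloor$ and $\varepsilon'=M^2\varepsilon$. Then $M\ge\varepsilon^{-1/8}$ and $16\varepsilon\le\varepsilon'\le\sqrt\varepsilon$. Divide $\Omega$ into $M^2$ equal squares. Consider the $(1/M)$-bundles centered at the grid points $(k,l)/M$ with $|k|,|l|<M$.

The square with upper right corner $(i,j)/M$ is served by the bundle at $(i-a,j-b)/M$ whenever $a,b$ are positive integers with $ab\le M$. The number of these bundles is
$$D=\sum_{a=1}^M\lfloor M/a\rfloor\ge\tfrac12M\ln M .$$
Select each bundle independently with probability $2/D$. A square is missed with probability at most $(1-2/D)^D<1/7$. By rescaling, a missed square can be served by $S(\varepsilon')$ further functions. Taking expectations,
$$S(\varepsilon)\le4M^2\cdot\frac2D\cdot\frac1{M\varepsilon}+\frac{M^2}7S(\varepsilon')\le\frac{16}{\varepsilon\ln M}+\frac{M^2}7S(\varepsilon').$$
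Thus $G(\varepsilon)\le128+\frac27G(\varepsilon')$. Induction on $\lfloor\log_2(1/\varepsilon)\rfloor$ completes the proof. ∎

To obtain a continuous function, we use the max–min construction from Stone's lattice approximation theorem [10].

**Theorem 5.** *Let $E_p(N)$ be the infimum of $\|f-g\|_p$ over CPWL functions $g$ that use at most $N$ distinct affine functions. For all sufficiently large $N$ and all $1\le p\le\infty$,*
$$\frac1{32N\ln N}\le E_p(N)\le\frac{1600}{N\ln N}.$$

*Proof.* Let $\varepsilon=1600/(N\ln N)$, and take a smallest family serving $\Omega$. Add its images under $x\mapsto1-x$, under $y\mapsto1-y$, and under both, where each reflection moves the center and negates the offset. By Lemma 5, the resulting family $\mathcal L$ has at most $4S(\varepsilon)\le N$ members for large $N$. For each $P\in\Omega$ and each closed quadrant with apex $P$, some member of $\mathcal L$ is $\varepsilon$-accurate at $P$ and has its center in that quadrant.

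We claim that for all $P,Q\in\Omega$ there is $\ell_{P,Q}\in\mathcal L$ whose error $u=f-\ell_{P,Q}$ satisfies
$$u(P)\le\varepsilon,\qquad u(Q)\ge-\varepsilon. \tag{10}$$

If $Q$ lies in the closed northeast or southwest quadrant at $P$, choose a function accurate at $P$ with center in the opposite quadrant. The two factors in (1) then have a common sign, and their absolute values do not decrease from $P$ to $Q$. So $u(Q)\ge u(P)$, and (10) holds.

Otherwise, choose a function accurate at $Q$ with center in the quadrant at $Q$ opposite to $P$. The factors now have opposite signs, and their absolute values increase from $Q$ to $P$. So $u(P)\le u(Q)$, and (10) holds again.

Define
$$g=\max_{P\in\Omega}\ \min_{Q\in\Omega}\ \ell_{P,Q}.$$
Since $\mathcal L$ is finite, $g$ is CPWL and uses only members of $\mathcal L$. At every $Z\in\Omega$, (10) gives
$$f(Z)-\varepsilon\le\min_Q\ell_{Z,Q}(Z)\le g(Z)\le\max_P\ell_{P,Z}(Z)\le f(Z)+\varepsilon .$$
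This proves the upper bound.

For the lower bound, let $t=1/(16N\ln N)$. By (1), every affine $\ell$ satisfies
$$|\Omega\cap\{|f-\ell|\le t\}|\le2\int_0^{1/2}\min\{1,2t/x\}\,dx=4t\Big(1+\ln\frac1{4t}\Big).$$
For large $N$ this is at most $1/(2N)$. Hence $|f-g|>t$ on at least half of $\Omega$, and $\|f-g\|_p\ge\|f-g\|_1\ge t/2$. ∎

## 4 MILP formulation of the bilinear term

### 4.1 Normalized case

A MILP formulation need not make $z$ a function of $(x,y)$. McCormick envelopes [6], for example, do not. We say that a set $Z\subset\Omega\times\mathbb R$ has *error at most $\varepsilon$* if it projects onto $\Omega$ and $|z-xy|\le\varepsilon$ at all its points. Three-dimensional pieces can beat the constant $1/8$ of Theorem 1.

Let $\gamma=4-2\sqrt3$, so that $(2-\gamma)^2=4\gamma$ and $(2+\gamma)^2=12\gamma$. Let $H$ be the hexagon with vertices $(\pm1,\pm1)$ and $(0,\pm2)$. Let $T$ be the convex hull of the six points $(a,b,\gamma ab)$, where $(a,b)$ is a vertex of $H$.

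**Lemma 6.** *We have $|z-xy|\le\gamma$ on $T$.*

*Proof.* Every face of dimension at least two has a direction along which $x$ is constant, and $z-xy$ is affine in that direction. So it suffices to check the segments between vertices.

At the vertices, $|z-xy|\le1-\gamma<\gamma$. This also settles the segments on which $x$ or $y$ is constant. Up to the symmetries $(x,y,z)\mapsto(-x,y,-z)$ and $(x,y,z)\mapsto(x,-y,-z)$, three segments remain.

- On $(t,t,\gamma)$, the error $\gamma-t^2$ is concave with maximum $\gamma$.
- On $(t,2-t,\gamma t)$, the error $t^2-(2-\gamma)t$ is convex with minimum $-(2-\gamma)^2/4=-\gamma$.
- On $(t,3t-2,\gamma t)$, the error $(2+\gamma)t-3t^2$ is concave with maximum $(2+\gamma)^2/12=\gamma$.

In each case the other extreme is attained at an endpoint. ∎

For integers $k,m\ge1$, put $\alpha=2k-1$ and $\beta=3m-1$. Number the $km$ points
$$(x_q,y_q)=(i,3j+1),\qquad0\le i<2k,\quad0\le j<m,\quad i+j\text{ even},$$
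by $q=1,\dots,km$. With $(a_r,b_r)$, $r=1,\dots,6$, denoting the vertices of $H$, the "Hexagon" formulation is
$$\begin{bmatrix}\alpha x\\ \beta y\\ \alpha\beta z\end{bmatrix}=\sum_{q,r}\mu_{qr}\begin{bmatrix}x_q+a_r\\ y_q+b_r\\ x_qy_q+y_qa_r+x_qb_r+\gamma a_rb_r\end{bmatrix}, \tag{11}$$
$$\sum_r\mu_{qr}=\delta_q,\qquad\sum_q\delta_q=1,\qquad\mu_{qr}\ge0,\qquad\delta_q\in\{0,1\},\qquad x,y\in[0,1]. \tag{12}$$

**Theorem 6.** *The set of points $(x,y,z)$ feasible for (11)–(12) has error at most $\gamma/(\alpha\beta)$. For $k=2n$ and $m=n+1$, the formulation has $2n(n+1)$ binary variables and error at most*
$$\frac{4-2\sqrt3}{12n^2+5n-2}<\frac1{22.39\,n^2}.$$
*Conversely, if a union of $N$ convex sets has error at most $\varepsilon$, then $\varepsilon\ge1/(16N)$.*

*Proof.* The translates $H+(i,3j+1)$ with $i+j$ even tile the plane. Only the $km$ listed translates meet the interior of $[0,\alpha]\times[0,\beta]$. So every $(x,y)\in\Omega$ has a feasible $z$.

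If $\delta_q=1$, then (11) provides a point $(a,b,\zeta)\in T$ with $\alpha x=x_q+a$, $\beta y=y_q+b$ and
$$\alpha\beta(z-xy)=\zeta-ab .$$
Lemma 6 gives the error bound.

For the converse we use a midpoint argument, in the spirit of [5]. Let $K$ be the closure of the projection of one of the convex sets. By (3), $|xy|\le8\varepsilon$ on the convex set $K-K$. Lemma 2 gives $|K-K|\le64\varepsilon$. The Brunn–Minkowski inequality gives $|K-K|\ge4|K|$. Hence $|K|\le16\varepsilon$, and $N$ such sets cover $\Omega$. ∎

### 4.2 Extension to arbitrary bounds

For variables $X$ and $Y$ ranging over intervals of lengths $\Delta_X$ and $\Delta_Y$, rescaling multiplies the error by $\Delta_X\Delta_Y$. Replacing each product in an objective $\sum_tw_tX_tY_t$ by the Hexagon formulation leaves the feasible values of the original variables unchanged. It alters the objective at any feasible point by at most
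$$\frac{4-2\sqrt3}{12n^2+5n-2}\sum_t|w_t|\,\Delta_{X_t}\Delta_{Y_t}.$$
This improves the factor $1/(16n^2)$ in the bound for sequentially coupled bilinear programs in [7, Theorem 3].

### 4.3 Formulation size

Table 2 compares the two formulations. The variables $x,y$ and all variable bounds are not counted.

**Table 2.** Size and accuracy for $N=2n(n+1)$

| Formulation | Binary variables | Continuous variables | Linear constraints | Maximum error |
|---|---|---|---|---|
| Square [7] | $N$ | $3N+1$ | $5N+4$ | $1/(16n^2)$ |
| Hexagon | $N$ | $6N+1$ | $N+4$ | $<1/(22.39n^2)$ |

## 5 Conclusion

Among functions with convex pieces, $g_n$ has the optimal leading constant in every $L^p$ norm. Among continuous ones, its piece count also has a second term of the optimal order for the maximum error. It is nevertheless not optimal for any fixed $n$. Connected pieces and three-dimensional pieces improve the leading constant, and reusing affine functions improves the order by exactly one logarithm.

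Three questions remain open. The first is the coefficient of $\varepsilon^{-1/2}$ in Theorem 2, since neither $\kappa$ nor the gain in Theorem 3 is explicit. The second is the optimal constant for connected pieces and for three-dimensional pieces. The third is whether the Hexagon formulation also shortens solve times, which we have not tested.
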